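# SUPERLINEAR CONVERGENCE WITH CIRCULANT PRECONDITIONERS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider conjugate gradients with a circulant preconditioner for multilevel Toeplitz systems whose generating function is continuous and positive. In two or more dimensions it is known that, in general, no circulant gathers all but a bounded number of the eigenvalues near 1. We prove that superlinear convergence is nevertheless always possible. There exist circulants, arbitrarily close to the standard ones, for which the relative error after $q$ steps is at most $c(\varepsilon)\varepsilon^q$ for every $\varepsilon>0$, uniformly in the grid size. We also find the limiting spectrum for the standard circulant, whose convergence is only linear unless certain Hankel singular values are constant. For two-dimensional finite stencils with nonvanishing outer coefficients, tuned circulants reach the rate $r^{q^{4/3}}$ in the limit of large grids. For finite stencils with a nonconstant Szegő constant, no uniformly bounded and uniformly positive circulants can raise the exponent $4/3$ above 2. All results are in exact arithmetic.

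**Key words.** multilevel Toeplitz, circulant, conjugate gradient, Hankel, superlinear convergence

**AMS subject classifications.** 65F08, 65F10, 47B35

**1. Introduction.** A convolution equation on a $d$-dimensional grid of side $n$ leads to a *multilevel Toeplitz matrix* $A$ of order $N=n^d$. Joining opposite faces of the grid produces a *circulant* $C$. The Fast Fourier Transform multiplies by $A$ and inverts $C$ in $O(N\log N)$ operations, so that is the cost of one preconditioned conjugate gradient step. The question is how many steps are needed.

For $d=1$, Chan and Strang [1] answered it for positive generating functions $f$ in the Wiener class. The eigenvalues of $C^{-1}A$ approach the numbers $1/(1\pm\nu_j)$, where $\nu_j\to0$ are the singular values of a Hankel matrix. As a result the errors satisfy

$$\|e_q\|\le c(\varepsilon)\,\varepsilon^q\,\|e_0\|\qquad\text{for every }\varepsilon>0,\tag{1}$$

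with $c(\varepsilon)$ independent of $n$. For analytic $f$ the limiting rate is $r^{q^2}$. With the circulant of T. Chan [2], the estimate (1) extends to every positive continuous $f$ [3]; see [4] for a survey.

The authors of [1] suggested that a limiting problem could also be found in several dimensions, and that the method might be especially useful there. The subsequent theory was discouraging. Serra Capizzano and Tyrtyshnikov [5], [6] proved that for $d\ge2$, in general, no sequence of circulants gives a *proper cluster*, meaning a bounded number of eigenvalues outside each neighborhood of 1. Proper clustering was the route to (1), and their theorem is usually summarized by saying that multilevel circulants cannot be superlinear.

Our main result is that ***the estimate (1) can be achieved by circulants in every dimension, for every positive continuous $f$.*** There is no conflict with [5], [6]. The outlying eigenvalues remain, and their number can grow with $n$. But conjugate gradients pays nothing for multiplicity, and a small change in $C$ can move all of them close to one very thin set. The iteration itself is unchanged, with a single circulant used at every step.

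We then ask how much can be gained. The five-point operator with a positive zero-order term illustrates the answer. As $n\to\infty$, the standard circulant needs of the order of $\log(1/\delta)$ steps to reach accuracy $\delta$. A tuned circulant needs $O(\log^{3/4}(1/\delta))$. No uniformly bounded and uniformly positive circulants can manage with less than a constant times $\log^{1/2}(1/\delta)$.

*Note.* Several tools are borrowed. The link between superlinear convergence and spectra of capacity zero is developed in [7]. Localization to orthants, used for Theorem 1(a), belongs to the theory of Simonenko and Kozak; see [8]. Lemma 4 is a relative of classical constructions of small sets containing copies of all finite sets [9], and category arguments for thin spectra are familiar for limit-periodic operators [10]. Lemma 5 is close to Friedland's work on inverse eigenvalue problems [11], and §8 uses randomized rounding in the spirit of [12].

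**2. The eigenvalues and the number of steps.** Throughout, $f$ is continuous and positive on the $d$-dimensional torus, with Fourier coefficients $a_k$. The matrix $A=A_n$ has entries $a_{j-k}$ for $j,k\in\{0,\dots,n-1\}^d$. A circulant is a matrix diagonalized by the transform $\hat u(\theta)=n^{-d/2}\sum u_je^{ij\cdot\theta}$, where the coordinates of $\theta$ are multiples of $2\pi/n$. We identify a circulant with its eigenvalues, as a function of $\theta$.

The *standard circulant* $P$ has eigenvalues $f(\theta)$. It differs by $o(1)$ in norm from the circulant of T. Chan, and from that of Strang when $f$ is in the Wiener class. Every Hermitian positive definite circulant can be written

$$C=PT^{-1},\qquad T(\theta)>0.$$

Call a sequence $C_n$ *admissible* if $T_n$ and $T_n^{-1}$ are uniformly bounded. The eigenvalues of $C^{-1}A$ then lie in the interior of a fixed interval $[\alpha,\beta]\subset(0,\infty)$. The admissible sequences form a complete metric space under the distance $\sup_n\|\log T_n-\log T_n'\|$.

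By the minimax principle, a move of distance $\eta$ multiplies each eigenvalue of $C^{-1}A$ by a factor between $e^{-\eta}$ and $e^{\eta}$. This holds with any positive definite matrix in place of $A$. Accordingly we write $E^\eta=\{e^s\lambda:\lambda\in E,\ |s|\le\eta\}$.

In the $A$-norm the conjugate gradient error satisfies

$$\|e_q\|\le\rho_q(n)\|e_0\|,\qquad \rho_q(n)=\min_{\deg p\le q,\ p(0)=1}\ \max_{\lambda\in\operatorname{spec}C^{-1}A}|p(\lambda)|,\tag{2}$$

and for each $q$ some right side gives equality [13]. By equioscillation, the minimizing $p$ can be taken with all its zeros in $[\alpha,\beta]$. For fixed $q$ these polynomials therefore lie in a compact set. Our lower bounds use the Remez inequality [14]: for a real $p$ as in (2) and a closed set $E\subset[0,\beta]$ of measure $|E|$,

$$\max_E|p|\ge(|E|/4\beta)^q.\tag{3}$$

We call the sequence $C_n$ ***superlinear*** if for every $\varepsilon>0$ there is $c(\varepsilon)$ such that $\rho_q(n)\le c(\varepsilon)\varepsilon^q$ for all $q$ and all $n$.

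Let $\Sigma$ be the set of all limits of eigenvalues of $C_n^{-1}A_n$ along subsequences $n\to\infty$. It is compact, and each of its neighborhoods contains the spectrum for large $n$. For $0<\varepsilon<1$, call a compact set $E\subset(0,\infty)$ *$\varepsilon$-thin* if there are $m\ge1$ and a polynomial $p$ of degree at most $m$ with $p(0)=1$ and $\max_E|p|<\varepsilon^m$.

LEMMA 1. (a) *Finite sets are $\varepsilon$-thin. An $\varepsilon$-thin set $E$ remains so if we add finitely many points, or replace it by $E^\eta$ with $\eta$ sufficiently small.*

(b) *If $\Sigma$ is $\varepsilon$-thin, there is $c$ such that $\rho_q(n)\le c\,\varepsilon^q$ for all $q$ and $n$.*

*Proof.* To add points $z_i$, use $p^k\prod(1-\lambda/z_i)$ with $k$ large. The statement about $E^\eta$ follows from continuity. In (b), $|p|<\varepsilon^m$ on the spectrum for $n\ge n_0$, and the powers of $p$ give $\rho_q(n)\le\varepsilon^{q-m}$. For $n<n_0$ we have $\rho_q\le1$, and $\rho_q=0$ once $q\ge n_0^d$. ∎

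*Example* 1. Let $f(x,y)=g(x)g(y)$ with $g=|1-te^{ix}|^2$ and $0<t<1$. The one-dimensional problem has only two eigenvalues different from 1, and they approach $1/(1\pm t)$. Its tensor square $P^{-1}A$ has $4n-4$ eigenvalues away from 1, so there is no proper cluster. Yet there are at most six distinct eigenvalues, and the iteration stops in six steps.

*Example* 2. Let $f=a-2\cos x-2\cos y$ with $a>4$. For fixed $y$ this is a multiple of $|1-te^{ix}|^2$, where $t+1/t=a-2\cos y$. Now the outliers $1/(1\pm t)$ move with $y$ and sweep out *bands*. For $a=5$ these are approximately $[.724,.873]$ and $[1.171,1.618]$. Our aim is to make this example behave more like the first.

**3. The limits and the rates.** We collect the four theorems here. Let $L$ be the infinite matrix $(a_{j-k})$ on $\ell^2(\mathbb Z^d)$. Cut each coordinate axis between $-1$ and $0$, and let $A_\infty$ be $L$ with all couplings between different orthants deleted.

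For $d=1$ the cut gives

$$L=\begin{bmatrix}A_-&Z^*\\Z&A_+\end{bmatrix},\qquad A_\infty=\begin{bmatrix}A_-&0\\0&A_+\end{bmatrix},$$

where $Z$ is a compact Hankel operator. Let $\nu_1\ge\nu_2\ge\cdots$ be the singular values of $A_+^{-1/2}ZA_-^{-1/2}$. They tend to zero and depend continuously on $f$ in the maximum norm. The block form of $A_\infty^{-1/2}LA_\infty^{-1/2}$ shows that the spectrum of $L^{-1}A_\infty$ consists of 1 and the numbers $1/(1\pm\nu_j)$, as in [1].

For general $d$, choose a coordinate direction and freeze the other variables at a value $y$. This section of $f$ has its own numbers $\nu_j(y)$. We say that *the bands are flat* if, in every direction, each $\nu_j(y)$ is independent of $y$.

THEOREM 1. *Let $C_n$ be admissible, with $\|C_n-P_n\|\to0$.*

(a) *The spectrum of $C_n^{-1}A_n$ converges in the Hausdorff metric to the spectrum of $L^{-1}A_\infty$. This set contains all the numbers $1/(1\pm\nu_j(y))$.*

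(b) *If the bands are not flat, there is $r>0$ such that $\liminf_n\rho_q(n)\ge r^q$ for all $q$.*

(c) *If $d=2$ and the bands are flat, the sequence is superlinear.*

THEOREM 2. *For every $d$ and every positive continuous $f$, the superlinear sequences contain a dense $G_\delta$ subset of the admissible sequences. In particular, for each $\eta>0$ there is a superlinear sequence of circulants with*

$$e^{-\eta}P_n\le C_n\le e^{\eta}P_n.$$

THEOREM 3. *Let $d=2$, and let $f$ be a positive trigonometric polynomial of degrees $m_1,m_2\ge1$ in $x,y$. Suppose that the coefficient of $e^{im_1x}$ vanishes for no real $y$, and that the coefficient of $e^{im_2y}$ vanishes for no real $x$. Then for each $\eta>0$ there are circulants with $I\le T_n\le(1+\eta)I$, and constants $c$ and $r<1$, such that*

$$\limsup_{n\to\infty}\rho_q(n)\le c\,r^{q^{4/3}}\qquad\text{for all }q.$$

THEOREM 4. *Let $d\ge2$ and let $f$ be a positive trigonometric polynomial. Suppose that in some direction the Szegő constant $\Delta(y)=\prod_j(1-\nu_j(y)^2)^{-1}$ depends on $y$. Then for each admissible sequence there is $r>0$ such that*

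$$\liminf_{n\to\infty}\rho_q(n)\ge r^{q^2}\qquad\text{for all }q.$$

Example 2 satisfies the hypotheses of Theorems 1(b), 3 and 4, with $\Delta=1/(1-t^2)$.

**4. Faces, edges, and corners.** For $S\subset\{1,\dots,d\}$, let $A^S$ be Toeplitz in the directions belonging to $S$ and circulant in the others. Precisely, after a Fourier transform in the other directions it is block diagonal. Its block at frequency $y$ is the $|S|$-level Toeplitz matrix of $f(\cdot,y)$. We call these blocks *slices*. Put

$$H^S=C^{-1/2}A^SC^{-1/2}.$$

Then $H^\emptyset=T$, while the full set $S$ gives a matrix $H$ similar to $C^{-1}A$. Let $\Sigma^S$ be the set of limits of eigenvalues of $H^S$. We take $[\alpha,\beta]$ large enough to serve for every $S$.

Say that a sequence of matrices has *type $U$* if its entries in the Fourier basis satisfy

$$|B_{\theta\theta'}|\le c\,n^{-|U|},\qquad B_{\theta\theta'}=0\ \text{ unless $\theta$ and $\theta'$ agree outside }U.$$

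Each slice then has Frobenius norm at most $c$. Type $\emptyset$ means a bounded sequence of circulants.

*The product of types $U$ and $U'$ has type $U\cup U'$.* Indeed, the summation index is free only in the coordinates $U\cap U'$, and $|U\cap U'|-|U|-|U'|=-|U\cup U'|$.

LEMMA 2. *For an admissible sequence and a continuous function $\phi$, there are sequences $B_U$, each a uniform limit of sequences of type $U$, such that for every $S$*

$$\phi(H^S)=\sum_{U\subset S}B_U,\qquad B_S=\sum_{U\subset S}(-1)^{|S\setminus U|}\phi(H^U).\tag{4}$$

*Proof.* The two formulas are equivalent by inclusion and exclusion. First let $A$ be generated by a trigonometric polynomial. In one dimension, the truncated shift by $k$ differs from the cyclic shift in at most $|k|$ entries. In the Fourier basis the entries of that difference are at most $|k|/n$. Expanding tensor products of shifts gives

$$A^S=\sum_{U\subset S}D_U,\tag{5}$$

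where $D_U$ has type $U$ and does not depend on $S$. Multiplication by $C^{-1/2}$ preserves types. If $\phi$ is a polynomial, expand $\phi(H^S)$ and let $B_U$ collect the products whose index sets have union $U$.

In general, approximate $\phi$ and the generating function of $A$ uniformly, keeping $C$ fixed. Since $\|A^S\|\le\max|f|$, the second formula in (4) converges uniformly in $n$. ∎

LEMMA 3. (a) *Let the compact set $E$ contain $\Sigma^U$ for every proper subset $U$ of $S$. For each $\eta>0$ there is $k$ such that, for large $n$, every slice of $H^S$ has at most $k$ eigenvalues outside $E^\eta$.*

(b) *For every $S$ and every continuous $\phi$, $\ \|\phi(H^S)\|\le\|\phi(H)\|+o(1)$.*

*Proof.* (a) Choose $\phi=0$ on $E^{\eta/2}$ and $\phi=1$ outside $E^\eta$. For large $n$, (4) gives $\phi(H^S)=B_S$. This is within $\frac12$ in norm of a sequence of type $S$, with some constant $c$. A slice of that sequence has at most $4c^2$ singular values of size $\frac12$ or more.

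(b) Delete from $\phi(H)$ the entries for which $\theta$ and $\theta'$ disagree outside $S$. Passing to this block diagonal part does not increase the norm. It leaves type $U$ unchanged when $U\subset S$. Otherwise it produces type $U\cap S$ with constant $c/n$. Thus the result is $\phi(H^S)+o(1)$. ∎

Part (a) is what survives of proper clustering. The total number of outliers may be large, but ***each slice contributes only a bounded number of new ones.*** This holds however irregular $T(\theta)$ may be.

**5. The limiting problem.** We prove Theorem 1. The $o(1)$ perturbation does not affect $\Sigma$ or the convergence to it, so take $C=P$. Put $H_\infty=L^{-1/2}A_\infty L^{-1/2}$. For uniformly bounded Hermitian operators, convergence of the spectra follows from

$$\|p(H)\|\to\|p(H_\infty)\|\qquad\text{for every real polynomial }p.\tag{6}$$

To prove (6), approximate $f$ and $f^{-1/2}$ by real trigonometric polynomials. Both operators then couple only sites within a fixed distance, measured cyclically in the finite case. The finite matrix $A$ is the circulant with the couplings across the cuts removed. Hence, for fixed $s$ and large $n$, the two operators have the same collection of compressions to cubes of side $s$.

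These compressions determine the norm to within $O(1/s)$. If $B$ is either operator and $\chi$ runs over the indicators of the cubes, then $s^{-d}\sum\chi B\chi$ has entries $B_{jk}\prod_i(1-|j_i-k_i|/s)$ for large $s$. It is therefore $B+O(1/s)$, and its norm is at most $\sup\|\chi B\chi\|\le\|B\|$. This proves (6).

Apply the case $d=1$ to the slices of $H^{\{i\}}$, which depend continuously on $y$, uniformly in $n$. It shows that $\Sigma^{\{i\}}$ consists of 1 and the numbers $1/(1\pm\nu_j(y))$ for direction $i$. By Lemma 3(b) these belong to $\Sigma$, which proves (a).

If some $\nu_j$ is not constant, then $\Sigma$ contains an interval. Take a convergent subsequence of the minimizers in (2) and apply (3). This gives (b).

In case (c), the set $E=\Sigma^{\{1\}}\cup\Sigma^{\{2\}}$ can accumulate only at 1. By Lemma 1(a) it is $\varepsilon$-thin for every $\varepsilon$. By Lemma 3(a) and convergence of the spectra, $\Sigma$ has finitely many points outside each $E^\eta$. Thus $\Sigma$ is also $\varepsilon$-thin, and Lemma 1(b) applies. ∎

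*Remark.* Sampling some other positive continuous function $g$ does not help. If $T=f/g$ is not constant, its values fill an interval, and Lemma 3(b) with $S=\emptyset$ again gives linear convergence. When the bands are not flat, a superlinear sequence cannot come from a continuous generating function.

**6. Superlinear convergence.** We are free to multiply $T$ by a different constant on each slice. That is one parameter per slice, against $k$ outliers. The next lemma shows that one parameter is enough, because it can be used at $k$ widely separated scales. Fix $\varepsilon$ and write "thin" for "$\varepsilon$-thin."

LEMMA 4. *Let $E$ be thin, let $I\subset(0,\infty)$ be a compact interval, and let $k\ge0$ and $\eta>0$. There is a thin set $E'\supset E$ such that, for any $\mu_1,\dots,\mu_k\in I$, some $s$ with $|s|\le\eta$ puts every $e^s\mu_i$ in $E'$.*

*Proof.* For $k=0$ take $E'=E$. For the induction step, let $E''$ serve for $k-1$ points and $\eta/2$. Choose $\omega\le\eta/2$ so that $(E'')^\omega$ is thin. Form $E'$ by adding to $(E'')^\omega$ a finite set that comes within logarithmic distance $\omega$ of every point of $I^\eta$.

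A first shift puts $\mu_1,\dots,\mu_{k-1}$ in $E''$. A second shift, of size at most $\omega$, puts $\mu_k$ in the finite set and leaves the others in $(E'')^\omega$. ∎

*Proof of Theorem* 2. Let $\mathcal O_\varepsilon$ be the set of admissible sequences for which $\Sigma$ is thin. It is open, because a move of distance $\eta$ keeps the new limit set inside $\Sigma^\eta$. We show that it is dense.

List the subsets $S$ in order of increasing size, and start from any admissible sequence. Suppose that a thin set $E$ contains $\Sigma^U$ for all $U$ preceding $S$. At the start we may take $E=\{1\}$. Choose $\eta$, as small as we please, with $E^{2\eta}$ thin.

By Lemma 3(a), for large $n$ each slice of $H^S$ has at most $k$ eigenvalues outside $E^\eta$. Apply Lemma 4 to $E^{2\eta}$ and $I=[\alpha,\beta]$. It gives one thin set $E'$, and for each slice $y$ a number $s_n(y)$ that moves the outliers of that slice into $E'$.

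Multiply $T_n$ on slice $y$ by $e^{s_n(y)}$. The new preconditioner is still a circulant, and the distance moved is at most $\eta$. The eigenvalues of that slice of $H^S$ are multiplied by exactly $e^{s_n(y)}$. Its outliers land in $E'$, and its other eigenvalues stay in $E^{2\eta}\subset E'$. For the earlier sets $U$, the new $\Sigma^U$ lies in $E^\eta\subset E'$. Thus the induction continues with $E'$.

After $2^d$ arbitrarily small moves, $\Sigma$ is thin. Hence $\mathcal O_\varepsilon$ is dense. By Baire's theorem $\bigcap_{m\ge2}\mathcal O_{1/m}$ is a dense $G_\delta$, and its members are superlinear by Lemma 1(b). ∎

**7. The equation for one row.** The category argument gives no explicit rate. Theorem 3 needs a more economical way to move the eigenvalues, and for that we let $T$ vary within each slice.

Let $f=\sum_{|k|\le m_1}f_k(y)e^{ikx}$ and $R=2m_1$. A *row* is a slice of $A^{\{1\}}$, at a fixed frequency $y$. A *column* is a slice of $A^{\{2\}}$. For large $n$ a row has the form

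$$A_y=P_y-VGV^*.$$

Here $V$ selects the sites $a=-m_1,\dots,m_1-1$ modulo $n$, so its Fourier entries are $n^{-1/2}e^{iax}$. The Hermitian matrix $G=G_y$ has entries $f_{a-b}(y)$ when exactly one of $a,b$ is negative, and zeros otherwise. Define the $R$-by-$R$ Toeplitz matrix

$$B(\phi)_{ab}=\frac1{2\pi}\int_0^{2\pi}\frac{\phi(x)}{f(x,y)}\,e^{-i(a-b)x}\,dx.$$

It is positive definite when $\phi>0$. In the infinite problem for this section, $A_\infty=L-VGV^*$ and $V^*L^{-1}V=B(1)$. Thus $L^{-1}A_\infty$ and $I-GB(1)$ have the same eigenvalues apart from 1. Convergence of Riemann sums gives, uniformly in $y$,

$$\det(P_y^{-1}A_y)\to\det(I-GB(1))=\Delta(y).\tag{7}$$

So far $d$ is arbitrary. From here through §10 we assume the hypotheses of Theorem 3. The off-diagonal blocks of $G$ are triangular, with $f_{\pm m_1}(y)$ on the diagonal, so *$G$ is invertible for every $y$.*

If $\lambda$ is not a value of $T$, put

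$$Y=\frac{T}{(\lambda-T)f},\qquad Q=G^{-1}+V^*YV.$$

Then $\lambda C_y-A_y=Y^{-1}+VGV^*$. This matrix is invertible exactly when $Q$ is, and

$$(\lambda C_y-A_y)^{-1}=Y-YVQ^{-1}V^*Y,\qquad Q^{-1}=G-GV^*(\lambda C_y-A_y)^{-1}VG.\tag{8}$$

We will give $T$ the value 1 at most frequencies. It will take other values $t_\ell>1$, called *levels*, with local densities $w_\ell(1+\sigma_\ell(x))/(t_\ell-1)$. The weights $w_\ell$ are fixed, and the functions $\sigma_\ell$ are our controls. Replacing $Y$ by its local average turns $(\lambda-1)Q$ into

$$F(\lambda)=(\lambda-1)G^{-1}+B(1)+\sum_\ell\frac{\lambda w_\ell}{\lambda-t_\ell}\,B(1+\sigma_\ell).\tag{9}$$

That replacement will be justified in §9. For now (9) is a definition.

When the densities are nonnegative with sum below 1, the zeros of $\det F$ are real. Indeed $F/(\lambda-1)=G^{-1}+B(X)$, where $X$ is an average of numbers $t/(\lambda-t)$ with $t>0$. For nonreal $\lambda$ this matrix has a definite imaginary part.

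The controls come from the space $\mathcal T$ of real trigonometric polynomials of degree less than $R$. The map $B$ takes $\mathcal T$ one-to-one onto the Hermitian Toeplitz matrices: both spaces have dimension $2R-1$, and $B(\sigma)=0$ implies $\int\sigma^2/f=0$. These matrices are plentiful enough to move eigenvalues independently.

LEMMA 5. *Let $Z$ be a positive definite form on a subspace of $\mathbb C^R$. For almost every Hermitian Toeplitz matrix $W$, the eigenvalues of $W$ relative to $Z$ on that subspace are simple, and their gradients with respect to $W$ are linearly independent.*

*Proof.* Let the subspace have dimension $k$, and write $u(x)=\sum u_ae^{iax}$. Choose points $x_1,\dots,x_k$ such that the values $u(x_i)$ are coordinates on the subspace. The forms $\sum s_i|u(x_i)|^2$ are Toeplitz, and they are diagonal in these coordinates.

For such $W$, the $j$th elementary symmetric function of the eigenvalues is

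$$\sum_{|I|=j}\det\big((Z^{-1})_{II}\big)\prod_{i\in I}s_i.$$

All these minors are positive, so the lexicographically leading monomial is $s_1\cdots s_j$. It follows that the $k$ symmetric functions are algebraically independent. Therefore neither their Jacobian nor the discriminant vanishes identically. ∎

**8. Rounding with carries.** A level of small weight moves the original zeros of $\det F$ slightly. It also creates $R$ new zeros beside itself, and these too must be controlled. We will round the new zeros to a lattice and pass the rounding error to levels of smaller weight, much as a digit is carried in arithmetic.

Decrease $\eta$ so that $F_*(\lambda)=(\lambda-1)G^{-1}+B(1)$ is positive definite on $[1,1+\eta]$, for every row and column. The first level only separates multiple zeros. It is

$$t_0=1+\eta,\qquad w_0=\eta/8.$$

Let $F_0$ be (9) with this level alone. If $|\sigma_0|\le\frac14$, then $F_0(1)\ge\frac12B(1)$. Hence there is $\eta'<\eta$ such that every such $F_0$ is uniformly positive definite on $[1,1+\eta']$.

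With $M=4\max(m_1,m_2)$, the remaining levels and weights are

$$t_{jk}=b_k+\frac{2^{-j}\eta'}{M+1},\qquad b_k=1+\frac{k\eta'}{M+1},\qquad w_{jk}=\gamma4^{-j},$$

for $1\le k\le M$ and $1\le j\le n$. We take $\gamma$ so small that $\sum w_\ell/(t_\ell-1)\le\frac12$.

LEMMA 6. *There are positive constants $\gamma,h,c_0$, common to all rows, all columns and all $n$, with the following property. Each row (and likewise each column) has a random family of controls $\sigma_\ell\in\mathcal T$, with $|\sigma_\ell|\le\frac14$ and mean zero, such that the zeros of $\det F$ always consist of*

(i) *$2R$ integer multiples of $\gamma h$, and*

(ii) *for each $j$ and $k$, $R$ numbers $t_{jk}-\gamma4^{-j}\mu$ with $0<\mu\le c_0$, where $\mu\in h\mathbb Z$ if $j<n$.*

*Proof. Step* 1: *simple zeros.* Fix $y$. The polynomial $\det((\lambda-t_0)F_0)$ has degree $2R$, and its discriminant is a polynomial in the Toeplitz matrix $w_0B(1+\sigma_0)$. To see that it is not identically zero, replace that matrix by $sW$ and let $s\to0$.

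The zeros $\lambda_*$ of $\det F_*$ are the numbers $1/(1\pm\nu_j(y))$ with $\nu_j\neq0$. On the null space of $F_*(\lambda_*)$, the form $G^{-1}$ equals the definite form $-B(1)/(\lambda_*-1)$. To first order in $s$, the zero $\lambda_*$ therefore splits in proportion to the eigenvalues of $W$ relative to $B(1)$ on that space. The other $R$ zeros are $t_0-st_0\mu+o(s)$, where $\mu$ runs through the eigenvalues of $W$ relative to $F_*(t_0)$. By Lemma 5, a suitable $W$ makes all these zeros distinct for small $s\ne0$.

We can therefore choose $\sigma'\in\mathcal T$ with $|\sigma'|\le\frac18$ so that both choices $\sigma_0=\pm\sigma'$ give simple zeros $\lambda_1,\dots,\lambda_{2R}$. They are real and lie outside $[1,1+\eta']$. They differ from $t_0$ and from 0, because $B(1+\sigma_0)$ and $F_*(0)$ are invertible.

Next choose $\sigma''\in\mathcal T$ with $|\sigma''|\le\frac18$ so that the conclusion of Lemma 5 holds for $B(1\pm\sigma'')$ relative to $F_0(t)$. We require this for both signs, and for every $t$ in the compact set $\{b_k\}\cup\{t_{jk}:j\ge1\}$. These countably many conditions exclude only a null set.

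All these properties persist on a closed arc around $y$, and finitely many arcs cover the circle. Consequently the constants below are independent of $y$, the sign, $j$, and $n$.

*Step* 2: *motion of the zeros.* Fix the sign and put $\sigma_{jk}=\pm\sigma''+z_{jk}$. Let $z_j$ be the real vector of coefficients of $z_{j1},\dots,z_{jM}$. We restrict it to $|z_j|\le\omega$ in the maximum norm, with $\omega$ small enough that $|\sigma_{jk}|\le\frac14$.

For small $\gamma$, $\det F$ has one simple zero near each $\lambda_i$. Let $\psi_0(z)$ be the vector of these $2R$ zeros. Implicit differentiation gives

$$\partial\psi_0/\partial z_j=\gamma4^{-j}\big(K_j+O(\gamma)\big).\tag{10}$$

If $u_i$ spans the null space of $F_0(\lambda_i)$, the columns of $K_j$ belonging to the constant terms of the $z_{jk}$ have entries

$$-\frac{\lambda_i\,u_i^*B(1)u_i}{u_i^*F_0'(\lambda_i)u_i}\cdot\frac1{\lambda_i-t_{jk}}.$$

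This is a Cauchy matrix with nonzero row factors and $M\ge2R$ columns. It has full row rank, and so does its limit as $j\to\infty$. Thus the $K_j$ have uniformly bounded right inverses $K_j^+$.

Near $t=t_{jk}$, substitute $\lambda=t-\gamma4^{-j}\mu$, with $\mu$ in a fixed large disk. Any other level $t_{ik'}$ is at distance at least $c\,2^{-\min(i,j)}$. Its contribution to $F$, and to $\partial F/\partial z_i$, is $O(\gamma4^{-i}2^{\min(i,j)})$. These bounds sum to $O(\gamma)$, so

$$\mu F(\lambda)=\mu F_0(t)-tB(1+\sigma_{jk})+O(\gamma),$$

with an error analytic in $\mu$. For small $\omega$ and $\gamma$, Step 1 gives $R$ simple roots $\mu\in(0,c_0]$. Let $\psi_j(z)$ list these roots for $k=1,\dots,M$. Then

$$\partial\psi_j/\partial z_j=\Gamma_j+O(\omega+\gamma),\qquad \partial\psi_j/\partial z_i=O(\gamma2^j4^{-i})\quad(i\ne j).\tag{11}$$

By the choice of $\sigma''$, the matrices $\Gamma_j$ have uniformly bounded right inverses $\Gamma_j^+$.

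We have found $R(2+Mn)$ zeros. That is the degree of $\det F$ after its denominators are cleared, so there are no others.

*Step* 3: *the carries.* Start from any $z$ with all $|z_j|\le\omega/2$, and perform moves $j=0,1,\dots,n-1$, each in unit time. Move 0 takes $\psi_0$ along a straight line to the nearest point of $\gamma h\mathbb Z^{2R}$. Move $j\ge1$ takes $\psi_j$ along a straight line to the nearest point of $h\mathbb Z^{MR}$, while holding $\psi_0,\dots,\psi_{j-1}$ fixed.

For move $j$ we seek a velocity of the form

$$\dot z_i=4^{i-j}\Gamma_i^+\xi_i\quad(1\le i\le j),\qquad \dot z_{j+1}=4K_{j+1}^+\xi_{j+1},$$

with the later $z_i$ at rest. By (11) and (10), the requirements become

$$\xi_i+O(\omega+\gamma)\,\xi_i+\sum_{l\ne i}O(\gamma2^{-i})\,\xi_l=\delta_{ij}v\qquad(1\le i\le j),$$

$$\xi_{j+1}+O(\gamma)\,\xi_{j+1}+\sum_{l\le j}O(1)\,\xi_l=\delta_{0j}v,$$

where $|v|\le h$.

Use the norm $\sum|\xi_i|$. Without the terms containing $\omega$ or $\gamma$, this system is triangular and has a uniformly bounded inverse. Those terms have norm $O(\omega+\gamma)$, because $\sum2^{-i}\le1$. We now fix $\omega$ and $\gamma$ so small that the system has a unique solution, smooth in $z$, with $\sum|\xi_i|\le ch$.

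Move $j$ therefore displaces $z_i$ by at most $ch\,4^{i-j}$, and only when $j\ge i-1$. The total displacement of each $z_i$ is at most $c'h$. Choose $h$ with $c'h\le\omega/4$. Then the path stays inside the region $|z_i|\le\omega$, every move can be completed, and the endpoint satisfies (i) and (ii).

*Step* 4: *mean zero.* Start in turn from every point whose coordinates are all $\pm\omega/2$. No coordinate changes sign, so we obtain an endpoint in every open orthant. No linear functional is positive at all these endpoints. Hence some convex combination of them is zero.

Choose the sign in $\pm\sigma'$ and $\pm\sigma''$ with equal probabilities, and then choose an endpoint with the probabilities of that combination. Every control now has mean zero. The columns are treated in the same way, with $\gamma$ and $h$ small enough for both. ∎

**9. From the rows to the square.** Each value $T(x,y)$ belongs to both a row and a column. The mean-zero property allows us to tune the two families without interference.

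Draw controls $\sigma^y_\ell$ for each row and $\tau^x_\ell$ for each column, all families independently, by Lemma 6. Given these, draw the values of $T$ independently, with

$$\operatorname{Prob}\{T(x,y)=t_\ell\}=\frac{w_\ell}{t_\ell-1}\big(1+\sigma^y_\ell(x)+\tau^x_\ell(y)\big),\tag{12}$$

and $T(x,y)=1$ otherwise. For a continuous function $\phi$ on $[1,1+\eta]$, the following two quantities tend to zero in probability:

$$\max_{y,\ |a|<R}\ \Big|\frac1n\sum_x\big(\phi(T)-\mathbf E[\phi(T)\mid\sigma]\big)\frac{e^{iax}}{f(x,y)}\Big|,\tag{13}$$

$$\frac1n\Big\|\big[\phi(T(x,y))-\mathbf E[\phi(T(x,y))\mid\sigma,\tau]\big]_{x,y}\Big\|.\tag{14}$$

In (13), the terms of one row are bounded, centered, and independent given $\sigma$. Hoeffding's inequality and a union bound apply. The same holds for columns. In (14), the $n$-by-$n$ matrix $X$ has conditionally independent, bounded, centered entries, so $\mathbf E\|X\|^4\le\mathbf E\operatorname{tr}(XX^*)^2=O(n^3)$.

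By a diagonal argument we can fix one outcome for each $n$ so that these quantities tend to zero for every monomial $\phi$. By uniform approximation they do so for every continuous $\phi$. ***This is the sequence of circulants in Theorem 3.***

Take $[\alpha,\beta]\supset[1,1+\eta]$. Let $\Lambda_0$ consist of $1$, $t_0$, and the multiples of $\gamma h$ in $[\alpha,\beta]$. For $j\ge1$ put

$$\Lambda_j=\{t_{jk}-\gamma4^{-j}\mu:\ 1\le k\le M,\ \ \mu\in h\mathbb Z\cap[0,c_0]\}.$$

These sets have bounded cardinality, and $\Lambda_j$ lies within $O(2^{-j})$ of $\{b_1,\dots,b_M\}$. We may assume $\gamma$ was small enough that they lie in $[1,1+\eta]$. The union $\Lambda$ of all the $\Lambda_j$ and the $b_k$ is compact.

LEMMA 7. *The limit sets $\Sigma^{\{1\}}$ and $\Sigma^{\{2\}}$ are contained in $\Lambda$.*

*Proof.* Fix $\lambda\in[\alpha,\beta]\setminus\Lambda$. Take a continuous $\phi$ that equals $t/(\lambda-t)$ on $\Lambda$. Since $\tau$ has mean zero, conditioning on $\sigma$ removes $\tau$ from (12). Then (13) and convergence of Riemann sums give $(\lambda-1)Q=F(\lambda)+o(1)$, uniformly over the rows.

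The matrices $F(\lambda)$ are bounded. Factoring the determinant gives

$$\det F(\lambda)=\det G^{-1}\ \frac{\prod_{i=1}^{2R}(\lambda-\psi_{0,i})}{(\lambda-t_0)^R}\ \prod_{j,k,\mu}\Big(1+\frac{\gamma4^{-j}\mu}{\lambda-t_{jk}}\Big).$$

By Lemma 6, every factor is bounded away from zero for large $n$. Those in the last product are $1+O(4^{-j})$. Hence $|\det F(\lambda)|$ is bounded below, and $Q^{-1}$ is uniformly bounded. By (8), so is $(\lambda C_y-A_y)^{-1}$. Thus $\lambda\notin\Sigma^{\{1\}}$, and the argument for columns is the same. ∎

It remains to count the eigenvalues that the corners place in the gaps of $\Lambda$.

LEMMA 8. *There is a constant $c$ with the following property. If $0<\varepsilon\le\frac12$ and an open interval in $[\alpha,\beta]$ is at distance at least $\varepsilon$ from $\Lambda$, then for large $n$ it contains at most $c\log(1/\varepsilon)$ eigenvalues of $C^{-1}A$.*

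*Proof.* Let $V_1,G_1,Q_1$ be the direct sums of $V,G,Q$ over the rows. Define $V_2,G_2,Q_2$ in the same way for the columns. By Lemma 7 and (8), for large $n$,

$$\|Q_i(\lambda)^{-1}\|\le c_1/\varepsilon\tag{15}$$

throughout the closed interval, with $c_1$ independent of $\varepsilon$.

Put $\mathbf V=[V_1\ \ V_2]$ and $\mathbf G=G_1\oplus G_2$. By (5),

$$\lambda C-A=Y^{-1}+\mathbf V\mathbf G\mathbf V^*-D_{\{1,2\}}.$$

The last term is supported on the corner sites and has rank at most $4m_1m_2$. Let $n_\pm$ count positive and negative eigenvalues. The two Schur complements of $\begin{bmatrix}Y^{-1}&\mathbf V\\ \mathbf V^*&-\mathbf G^{-1}\end{bmatrix}$ give

$$n_+(Y^{-1}+\mathbf V\mathbf G\mathbf V^*)=n_+(Y)-n_-(\mathbf G)+n_-\begin{bmatrix}Q_1&Z\\Z^*&Q_2\end{bmatrix},\qquad Z=V_1^*YV_2.\tag{16}$$

The entries of $Z$ are $e^{-iax}Y(x,y)e^{iby}/n$. Thus $Z$ consists of $4m_1m_2$ blocks, each equal to the $n$-by-$n$ array $Y(x,y)/n$ up to unitary diagonal factors.

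Let $\lambda$ be an endpoint of the interval, and write $Y=\phi(T)/f$ as in Lemma 7. Let $\bar\phi=\mathbf E[\phi(T)\mid\sigma,\tau]$. The function $1/f$ has an absolutely convergent Fourier series, so entrywise multiplication by it is bounded in the operator norm. Hence (14) allows us to replace $Y/n$ by $\bar\phi/(nf)$, with error $o(1)$.

The entries of $\bar\phi$ are $O(1/\varepsilon)$. By (12), $\bar\phi$ is a trigonometric polynomial of bounded degree in $x$ with coefficients depending on $y$, plus a similar term with $x$ and $y$ exchanged. *Its rank is therefore bounded.*

Since $1/f$ is analytic, truncating its Fourier series in $x$ at degree $k$ gives an array of rank at most $2k+1$, with uniform error exponentially small in $k$. The rank of an entrywise product is at most the product of the ranks. Taking $k=O(\log(1/\varepsilon))$, we find that $Z$ is a matrix of rank $O(\log(1/\varepsilon))$ plus a matrix of norm less than $\varepsilon/c_1$.

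By (15), the small part does not change the inertia of $Q_1\oplus Q_2$. At both endpoints, (16) now gives

$$n_+(\lambda C-A)=n_+(Y)-n_-(\mathbf G)+n_-(Q_1)+n_-(Q_2)+O(\log(1/\varepsilon)).$$

The four explicit terms on the right are constant across the interval, because those matrices stay invertible. The left side counts the eigenvalues of $C^{-1}A$ below $\lambda$. Subtracting its values at the endpoints proves the lemma. ∎

**10. The rate of convergence.** We can now finish Theorem 3. Fix an integer $J\ge1$ and put $\varepsilon=2^{-J^2}$. Divide the eigenvalues of $C^{-1}A$ into three groups.

The first group lies within $c\,2^{-J}$ of one of the $b_k$. We take $c$ so large that these intervals contain the $\varepsilon$-neighborhood of every $\Lambda_j$ with $j>J$. The second group lies within $\varepsilon$ of the set $\Lambda'=\Lambda_0\cup\dots\cup\Lambda_J$, which has $O(J)$ points. The remaining eigenvalues $\mu_i$ lie in $O(J)$ open intervals at distance at least $\varepsilon$ from $\Lambda$. By Lemma 8 there are $O(J^3)$ of them when $n$ is large.

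In (2) use the polynomial

$$p(\lambda)=\prod_{k=1}^M\Big(1-\frac\lambda{b_k}\Big)^{J^3}\ \prod_{z\in\Lambda'}\Big(1-\frac\lambda z\Big)^{J^2}\ \prod_i\Big(1-\frac\lambda{\mu_i}\Big).$$

Its degree is at most $c_2J^3$, and each linear factor is at most $\beta/\alpha$ in absolute value on the spectrum. On the first group, one of the powers is at most $(c\,2^{-J})^{J^3}$. On the second group, one is at most $(\varepsilon/\alpha)^{J^2}$. On the third group $p$ vanishes. Therefore

$$\limsup_{n\to\infty}\rho_q(n)\le c_3^{\,J^3}\,2^{-J^4}\qquad\text{whenever }q\ge c_2J^3.$$

Taking $J=\lfloor(q/c_2)^{1/3}\rfloor$ proves the theorem, with the small values of $q$ absorbed in the constant. ∎

**11. A lower bound.** Some cost for the carries is unavoidable. The determinant of a row records the number $\Delta(y)$, whatever circulant is used, and a very thin spectrum cannot record too many different values.

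*Proof of Theorem* 4. Let the given direction be the first, and fix $q\ge1$ and $\delta>\liminf_n\rho_q(n)$. Pass to a subsequence along which $\rho_q(n)$ tends to its lower limit and the minimizers in (2) converge to a polynomial $p$. By Lemma 3(b), for large $n$ in this subsequence all eigenvalues of $T$ and $H^{\{1\}}$ lie in

$$E=\{\lambda\in[\alpha,\beta]:|p(\lambda)|\le\delta\}.$$

By (3), $|E|\le4\beta\delta^{1/q}$. The complement of $E$ in $[\alpha,\beta]$ consists of at most $q+1$ intervals.

For a row $y$, let $\xi_y(\lambda)$ be the number of eigenvalues of $T_y$ below $\lambda$, minus the same number for $H^{\{1\}}_y$. These two matrices differ by rank at most $R$, so $|\xi_y|\le R$. The integer $\xi_y$ is constant on each complementary interval, and

$$\log\det(P_y^{-1}A_y)=\log\det H_y^{\{1\}}-\log\det T_y=\int_\alpha^\beta\xi_y(\lambda)\,\frac{d\lambda}\lambda.$$

The integral over the complement of $E$ takes one of at most $(2R+1)^{q+1}$ values, from a list independent of $y$ and $n$. The integral over $E$ is at most $R|E|/\alpha$ in absolute value.

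By (7), the range of $\log\Delta$ is therefore covered by $(2R+1)^{q+1}$ intervals of length $2R|E|/\alpha$. That range is an interval of some length $\kappa>0$, so

$$\kappa\le(2R+1)^{q+1}\,\frac{8R\beta}\alpha\,\delta^{1/q}.$$

Thus $\delta\ge r^{q^2}$ for some $r>0$ independent of $q$. ∎

**12. What remains.** Theorems 2 and 3 are existence theorems. The circulants are Hermitian and need not be real. Each is applied in $O(N\log N)$ operations, but we have not estimated the cost of finding it, and we report no experiments. Theorem 2 gives no explicit rate, and the constants in Theorem 3 may be too large to give a gain at ordinary tolerances.

Two questions seem natural. One is the best exponent for the five-point operator of Example 2, which lies between $4/3$ and $2$. The other is whether some exponent greater than 1 is possible for every positive analytic $f$ in every dimension.
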